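# On the insufficiency of unidirectional incentive compatibility in auctions with interdependent values

Claude

*Autonomous unpublished manuscript*

**Abstract**

With independent private values, a seller gains nothing when bidders are unable to overbid. We determine how much she can gain when types remain independent but each value is an arbitrary nonnegative increasing function of all types. For $n\ge 2$ bidders with at most $K$ types each, Bayesian incentive constraints, interim participation constraints and unrestricted transfers, the worst-case ratio between the two optimal revenues is $(1+o(1))\,n\ln K$ as $K\to\infty$, uniformly in $n$. For each fixed $n\ge2$, it has order $\ln K$ even in symmetric auctions with a pure common value. With ex post constraints, the worst-case ratio over all finite type spaces is exactly $n$, and symmetric common value auctions approach it.

Keywords: optimal auction, interdependent values, common value, downward incentive constraint, partial verification

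JEL Classification: C72; D44; D82

## 1 Introduction

This paper asks how far the sufficiency of downward incentive constraints extends beyond private values. Yoon (2026) proves that, with independent private values, a seller whose bidders can only underbid earns no more than in the optimal auction of Myerson (1981). We keep his single object, independent finite types, risk neutrality, zero seller cost and unrestricted transfers. The only change is that a bidder's value may also increase with the types of the other bidders.

Our main result is that, with $n\ge2$ bidders and at most $K\ge3$ types each, the largest factor by which a ban on overbidding can raise optimal revenue lies between
$$n(\ln K-5\ln\ln K-8)\qquad\text{and}\qquad n(\ln K+1).$$
The lower bound uses symmetric environments in which a bidder's type can matter more to his rivals than to himself. The logarithm does not depend on this feature: for fixed $n$, a factor $(1-o(1))\ln K$ arises when all bidders have the same value and identically distributed types. Under ex post constraints the logarithm disappears, and the worst case over all $K$ is exactly $n$.

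These results also limit a method of proof. Yoon certifies optimality with a dual solution that relies on downward constraints alone. Bergemann, Brooks and Morris (2020) use nonlocal downward deviations to bound revenue when a common value is the maximum of independent signals. By weak duality, any bound derived from downward constraints is at least the optimal revenue without overbidding. For general common values, such bounds therefore cannot approximate optimal revenue within any constant factor, even with two bidders.

Moore (1984) and Celik (2006) study one-sided constraints for a single agent. The closest negative results we know are those of Yang (2022) and Krähmer and Strausz (2025), also for a single agent. They show that upward constraints can matter when the principal's payoff depends strongly on the agent's type. In Yang's example, serving the high type is inefficient, and the principal pays that type to stay out. In our model trade is always efficient, and with one bidder there is no gap. We are not aware of an earlier bound on the gap in this setting.

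Our constructions borrow several devices. We use payments for staying out, as in Yang's example. Geometrically scaled types that point in different directions come from Briest et al. (2015) and Hart and Nisan (2019). The nearly disjoint sets are those of Nisan and Wigderson (1994). Bidders who value the object only when all rivals have high types appear in the welfare lower bounds of Eden et al. (2018). The main new ingredient is a sequence of blocks of types, within each of which values rise while the price that can be extracted falls.

Section 2 sets up the model and proves the upper bound by way of a problem with one buyer and many goods. Section 3 constructs nearly extremal problems of that kind and derives the theorems. Section 4 discusses their scope. The appendices convert the one-buyer problems into auctions.

## 2 The formulation of auction problems

A seller who has no use for an object offers it to $n\ge2$ bidders. Bidder $i$ privately observes a type $k_i\in\{1,\dots,K_i\}$, which equals $r$ with probability $p_{ir}>0$. Types are independent, and $p(k)$ and $p_{-i}(k_{-i})$ denote the product probabilities. At the profile $k$, the object is worth $v_i(k)\ge0$ to bidder $i$. Each $v_i$ is increasing in every coordinate, and not all $v_i$ are identically zero. Throughout, "increasing" has its weak meaning.

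We call these data an *environment*. It has a *common value* if $v_1=\dots=v_n$. It is *symmetric* if types are identically distributed and all bidders' values are given by one function of the own type and the unordered list of rival types.

### 2.1. The mechanism

A direct mechanism assigns winning probabilities $a_i(k)\ge0$ and payments $x_i(k)\in\mathbb R$ to every profile of reports, subject to
$$\sum_{i=1}^n a_i(k)\le1\qquad\forall k.\tag{1}$$
Put $X_{is}=\sum_{k_{-i}}p_{-i}(k_{-i})x_i(s,k_{-i})$. When type $r$ of bidder $i$ reports $s$, he obtains
$$\widetilde U_i(s;r)=\sum_{k_{-i}}p_{-i}(k_{-i})\,v_i(r,k_{-i})\,a_i(s,k_{-i})-X_{is}.\tag{2}$$
Write $U_{ir}=\widetilde U_i(r;r)$. The mechanism is

- individually rational (IR) if $U_{ir}\ge0$ for all $i$ and $r$;
- incentive compatible (IC) if $U_{ir}\ge\widetilde U_i(s;r)$ for all $i$, $r$ and $s$;
- unidirectionally incentive compatible (UIC) if $U_{ir}\ge\widetilde U_i(s;r)$ for all $i$ and all $s\le r$.

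As in Yoon (2026), the use of direct mechanisms under UIC rests on the nested range condition of Green and Laffont (1986).

### 2.2. Ordered problems

Formula (2) treats each profile of rival types as a separate good. This suggests the following auxiliary problem.

An *ordered problem* has one buyer, goods $z=1,\dots,m$, and types $r=1,\dots,T$ with probabilities $f_r>0$. Type $r$ has a value vector $w_r\in\mathbb R^m_+$, and $w_1\le\dots\le w_T$ coordinatewise. A *menu* assigns to each type a pair $(y_r,t_r)\in[0,1]^m\times\mathbb R$. Type $r$ obtains $w_r\cdot y_s-t_s$ from the pair of type $s$, and IR, IC and UIC are defined as above.

Let $Q$ be the maximum of $\sum_r f_rt_r$ under IC and IR, and let $Q^u$ be the maximum under UIC and IR. Put
$$V_r=\sum_z w_r(z),\qquad V=\sum_r f_rV_r.$$
IR implies $t_r\le V_r$, so $Q\le Q^u\le V$.

**Proposition 1.** *Every ordered problem with $V>0$ satisfies*
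$$V\le TQ\qquad\text{and}\qquad Q^u\le Q\Bigl(1+\ln\frac VQ\Bigr).$$

Proof: Offering all goods together at the price $V_r$ earns at least $f_rV_r$. Summing $f_rV_r\le Q$ over $r$ gives the first inequality.

Take a UIC and IR menu. For $\delta\in(0,1]$, let $I_\delta=\{r:t_r\ge\delta V_r\}$. Let the buyer choose freely among $(0,0)$ and the pairs of the types in $I_\delta$, with a type in $I_\delta$ keeping his own pair whenever it is optimal. The choices form an IC and IR menu with nonnegative payments.

A type $r\in I_\delta$ weakly prefers his own pair to $(0,0)$ and to the pairs of all lower types. He therefore chooses the pair of some $s\in I_\delta$ with $s\ge r$, and he pays $t_s\ge\delta V_s\ge\delta V_r$. Hence
$$\sum_{r\in I_\delta}f_rV_r\le\min\{V,Q/\delta\}.$$
Since $t_r\le V_r$, we have $\max\{t_r,0\}=\int_0^1V_r\mathbf 1[r\in I_\delta]\,d\delta$. It follows that
$$\sum_rf_rt_r\le\int_0^1\min\{V,Q/\delta\}\,d\delta=Q\Bigl(1+\ln\frac VQ\Bigr).$$
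*Q.E.D.*

### 2.3. Revenue maximization

Let $R$ be the maximum of $\sum_i\sum_rp_{ir}X_{ir}$ over IC and IR mechanisms, and let $R^u$ be the maximum over UIC and IR mechanisms. Let $W=\sum_kp(k)\max_iv_i(k)$ be the full surplus. Then $0<R\le R^u\le W$.

**Proposition 2.** *If every bidder has at most $K$ types, then*
$$R^u\le n\bigl(1+\ln\min\{K,W/R\}\bigr)R.$$

Proof: Fix a bidder $i$. Form the ordered problem whose goods are the profiles $k_{-i}$, with $f_r=p_{ir}$ and $w_r(k_{-i})=p_{-i}(k_{-i})v_i(r,k_{-i})$. Here $V\le W$. By (2), bidder $i$'s expected payment in any UIC and IR mechanism is at most $Q^u$.

An IC and IR menu for this problem defines an IC and IR mechanism in which the other bidders never win and never pay. Thus $Q\le R$.

If $V=0$, then $Q^u=0$. Otherwise Proposition 1 gives $Q^u\le R(1+\ln K)$. Since $q\mapsto q(1+\ln(W/q))$ is increasing on $(0,W]$, it also gives $Q^u\le R(1+\ln(W/R))$. Summing over the bidders proves the claim. *Q.E.D.*

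Let $\Gamma(n,K)$ be the supremum of $R^u/R$ over environments with $n$ bidders and at most $K$ types per bidder.

## 3 Insufficiency of unidirectional incentive compatibility

We first show that the logarithm in Proposition 1 is needed, with the same leading constant.

The types in our example come in blocks, and each block has its own favorite bundle. Within a block, all types value that bundle equally, and higher types place more value on the remaining goods. Lower types are thus the ones who will pay most to obtain the favorite bundle in place of another bundle of the same size. A ban on overbidding lets the seller collect almost all of this premium. Without the ban, she could try to separate the types by total quantity. The downward constraints between blocks ensure that the gains from doing so do not accumulate across blocks.

**Proposition 3.** *For every integer $d\ge5$, there is an ordered problem with strictly positive values such that*
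$$Q\le1,\qquad Q^u\ge d-4,\qquad T\le4d^5e^d,\qquad m\le4d^4,\qquad V\le4d^2e^d.$$

Proof: By Bertrand's postulate, there is a prime $\ell$ with $d^2\le\ell\le2d^2$. Set
$$G=\lceil e^d\rceil,\qquad N=G\ell d,\qquad J=d^2.$$
The goods are the $m=\ell^2$ points of $\mathbb F_\ell^2$. There are $\ell^{d+1}$ polynomials of degree at most $d$ over $\mathbb F_\ell$. This number is at least $N$, because $\ell^d\ge9^d\ge3^dd\ge Gd$. Let $S_1,\dots,S_N$ be the graphs of $N$ distinct such polynomials. Then
$$|S_b|=\ell,\qquad|S_b\cap S_{b'}|\le d\quad\text{for }b\ne b'.\tag{3}$$

For $j=1,\dots,J$, put $g_j=e^{(J-j)/d}$. Define $q_1=1/g_1$ and $q_j=1/g_j-1/g_{j-1}$ for $j\ge2$. The $q_j$ are positive and sum to $1/g_J=1$. Using $1-e^{-1/d}\ge1/(d+1)$, we obtain
$$\sum_{j=1}^Jq_jg_j\ge J(1-e^{-1/d})\ge d-1,\qquad G-g_1\ge\frac G{d+1}.\tag{4}$$

The types are the pairs $(b,j)$ with $1\le b\le N$ and $1\le j\le J$, in lexicographic order. We call $b$ the block of the type. Type $(b,j)$ has probability $\kappa N^{-b}q_j$, where $\kappa$ is the normalizing constant. His values are
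$$w_{bj}(z)=\begin{cases}N^bG&\text{if }z\in S_b,\\ N^b(G-g_j)&\text{if }z\notin S_b.\end{cases}$$
These values are positive. They increase within a block because $g_j$ decreases. They increase from one block to the next because $N(G-g_1)\ge G$ by (4). The problem is therefore ordered.

*Revenue under UIC.* Give type $(b,j)$ the bundle $S_b$ at the price $N^bg_j(\ell-d)$. His payoff is
$$N^b\bigl(G\ell-g_j(\ell-d)\bigr)>0.\tag{5}$$
A lower report in the same block yields the same bundle at a higher price. By (3), a report in an earlier block yields $\ell$ goods, at least $\ell-d$ of which lie outside $S_b$. That bundle is worth at most (5) to him, and its price is positive. The menu is thus UIC and IR. By (4) and $\ell\ge d^2$,
$$Q^u\ge\kappa N(\ell-d)(d-1)\ge\kappa N\ell(d-2).\tag{6}$$

*Revenue under IC.* Take any IC and IR menu $(y_{bj},t_{bj})$. Let $\bar Y_b=\max_j\sum_zy_{bj}(z)$, and put $\bar Y_0=0$. Fix a block $b$. For $j\le J$, write
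$$Y_j=\sum_zy_{bj}(z),\qquad Z_j=\sum_{z\in S_b}y_{bj}(z),\qquad\tau_j=N^{-b}t_{bj}.$$
Define $Y_{J+1}$, $Z_{J+1}$ and $\tau_{J+1}$ by applying the same formulas, with the same $S_b$ and $N^{-b}$, to a pair from block $b-1$ whose total quantity is $\bar Y_{b-1}$. If $b=1$, use the pair $(0,0)$. IR in block $b-1$ gives
$$\tau_{J+1}\le G\ell^2/N=\ell/d,\tag{7}$$
and this is trivial for $b=1$.

Type $(b,j)$ does not gain by taking the pair with index $j+1$, so
$$\tau_j-\tau_{j+1}\le(G-g_j)(Y_j-Y_{j+1})+g_j(Z_j-Z_{j+1}),\qquad j=1,\dots,J.\tag{8}$$
For $j<J$ this is an upward constraint. For $j=J$ it is a downward constraint, or IR when $b=1$.

Put $\lambda_j=G/g_j-1$ and $\lambda_0=0$, so that $0=\lambda_0\le\lambda_1\le\dots\le\lambda_J=G-1$. Dividing (8) by $g_j$ and summing over $j$ yields
$$\begin{aligned}\sum_{j=1}^Jq_j\tau_j-\tau_{J+1}&\le\sum_{j=1}^J(\lambda_j-\lambda_{j-1})Y_j-\lambda_JY_{J+1}+Z_1-Z_{J+1}\\&\le(G-1)(\bar Y_b-\bar Y_{b-1})+\ell.\end{aligned}$$
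Block $b$ contributes $\kappa\sum_jq_j\tau_j$ to revenue. When we sum over blocks, the terms in $\bar Y_b$ telescope, and $\bar Y_N\le\ell^2$. Using (7) and $G\ell^2=N\ell/d$, we get
$$Q\le\kappa\bigl(G\ell^2+N\ell+N\ell/d\bigr)=\kappa N\ell(1+2/d).\tag{9}$$

We also have $V\le\kappa NG\ell^2$. Now divide all values by the right-hand side of (9). Then $Q\le1$ and $V\le G\ell\le4d^2e^d$, while (6) gives
$$Q^u\ge\frac{d-2}{1+2/d}\ge d-4.$$
Finally, $T=NJ=G\ell d^3\le4d^5e^d$ and $m=\ell^2\le4d^4$. *Q.E.D.*

Lemma 1 in Appendix A turns an ordered problem into an auction in which the seller can run the problem once for each bidder under UIC, but only once in total under IC. This gives the main result.

**Theorem 1.** *For all $n\ge2$ and $K\ge3$,*
$$n(\ln K-5\ln\ln K-8)\le\Gamma(n,K)\le n(\ln K+1).$$
*The lower bound holds even if only symmetric environments are allowed.*

Proof: The upper bound follows from Proposition 2. For the lower bound, let $d=\lfloor\ln K-5\ln\ln K-2\rfloor$. If $d<5$, the bound is negative and there is nothing to prove.

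Otherwise, apply Lemma 1 to the problem in Proposition 3. Since $d\le\ln K$, the resulting symmetric environment has
$$T+m\le5d^5e^d\le5e^{-2}K\le K$$
types per bidder. It satisfies $R^u\ge n(d-4)-\varepsilon$ and $R\le1+\varepsilon$. For small $\varepsilon$,
$$R^u/R\ge n(d-5)\ge n(\ln K-5\ln\ln K-8).$$
*Q.E.D.*

A common value creates a further difficulty. The rivals whose types label the goods also want the object, so the seller might recover her loss by selling to them. Lemma 2 in Appendix B makes this unprofitable by repeating each label at many scales.

**Theorem 2.** *For all $n\ge2$ and $K\ge3n$, there is a symmetric common value environment with at most $K$ types per bidder in which*
$$R^u/R\ge\ln(K/n)-7\ln\ln(K/n)-10.$$
*Hence, for fixed $n$, the worst-case ratio over symmetric common value environments has order $\ln K$.*

Proof: Let $d=\lfloor\ln(K/n)-7\ln\ln(K/n)-4\rfloor$. As before, we may assume $d\ge5$. Apply Lemma 2 to the problem in Proposition 3, with $L=\lceil8nd^3e^d\rceil$. The number of types is
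$$T+mL\le33nd^7e^d\le33e^{-4}K\le K.$$
Since $L\ge2ndV$, we have $R\le n(1+1/d)+\varepsilon$. We also have $R^u\ge n(d-4)-\varepsilon$. Because $(d-4)/(1+1/d)>d-5$, a small $\varepsilon$ gives $R^u/R\ge d-5$, which implies the stated bound. The last assertion follows from this bound and Proposition 2. *Q.E.D.*

The logarithm arises because Bayesian constraints aggregate over rival types. To see this, impose IR, IC and UIC *ex post*, that is, separately for each $k_{-i}$ on the payoffs $v_i(r,k_{-i})a_i(s,k_{-i})-x_i(s,k_{-i})$. Let $R_{\rm ex}$ and $R^u_{\rm ex}$ be the corresponding optimal revenues.

**Theorem 3.** *For every $n\ge2$, the supremum of $R^u_{\rm ex}/R_{\rm ex}$ over all environments with $n$ bidders is $n$. The supremum over symmetric common value environments is also $n$.*

Proof: Take an ex post UIC and IR mechanism and a bidder $i$. For each $k_{-i}$, this bidder faces a UIC and IR menu in an ordered problem with one good. By Lemma 3 in Appendix C, it can be replaced by an IC and IR menu that earns at least as much.

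Make this replacement for every $k_{-i}$, and let the other bidders neither win nor pay. The result is ex post IC and IR. Thus bidder $i$'s expected payment in the original mechanism is at most $R_{\rm ex}$, and $R^u_{\rm ex}\le nR_{\rm ex}$. Lemma 4 in Appendix C gives symmetric common value environments whose ratios tend to $n$. *Q.E.D.*

## 4 Discussion

Proposition 2 also bounds the gain from a ban on overbidding in terms of $W/R$, the gain from removing private information altogether. For fixed $n$, this bound is asymptotically sharp too. The first inequality of Proposition 1, applied to each bidder, gives $W\le nKR$. In the environments of Theorem 1, the ratio $R^u/R$ is therefore $(1-o(1))\,n\ln(W/R)$.

With continuous types, there is no bound on the Bayesian ratio that depends only on $n$. In the environments of Theorem 2, replace the types by consecutive subintervals of $[0,1]$ whose lengths are their probabilities. Signals are then independent and uniform, and the common value is an increasing step function. Every UIC mechanism of the finite model remains available. Every IC mechanism of the continuous model can be averaged over the cells to give an IC mechanism of the finite model with the same revenue. Both operations preserve IR, so the ratio does not fall.

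Our symmetric constructions make payments to some losing bidders, as Yoon's model permits. We do not know whether the factor $n$ in Theorem 1 survives if such payments are forbidden. The logarithm does, by the remark at the end of Appendix B.

We have also not determined the leading constant for Bayesian common value auctions. For fixed $n$, our bounds place the worst-case ratio between $(1-o(1))\ln K$ and $n(1+\ln K)$.

## Appendix A

In all three appendices, types $1,\dots,T$ are called *low* and the remaining types *high*.

**Lemma 1.** (Shared capacity) *Consider an ordered problem with strictly positive values. For every $n\ge2$ and $\varepsilon>0$, there is a symmetric environment with $T+m$ types per bidder such that*
$$R^u\ge nQ^u-\varepsilon\qquad\text{and}\qquad R\le Q+\varepsilon.$$

Proof: Fix $\delta\in(0,1)$. Let $\bar w=\max_{r,z}w_r(z)$ and $B=m(\bar w+1)/\delta$. Extend the list of value vectors by
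$$w_{T+c}(z)=\bar w+B^z\mathbf 1[z\le c],\qquad c=1,\dots,m.$$
Then $w_1\le\dots\le w_{T+m}$. Put $C=\sum_zw_{T+m}(z)$.

For $\beta,\eta\in(0,1)$, let $\pi_1,\dots,\pi_m$ be probabilities proportional to $\beta,\dots,\beta^m$. Give the low type $r$ probability $(1-\eta)f_r$ and the high type $T+c$ probability $\eta\pi_c$. Let $E_z$ be the set of rival profiles whose smallest entry is $T+z$, and let $P_z$ be its probability. Define
$$v_i(r,k_{-i})=\begin{cases}w_r(z)/P_z&\text{if }k_{-i}\in E_z,\\0&\text{if some rival is low.}\end{cases}$$
Since $(\eta\pi_z)^{n-1}\le P_z\le(\eta\pi_z/(1-\beta))^{n-1}$, we have
$$\frac{P_{z+1}}{P_z}\le\Bigl(\frac\beta{1-\beta}\Bigr)^{n-1},\qquad\frac{(\eta\pi_z)^{n-1}}{P_z}\ge(1-\beta)^{n-1}.$$
We can therefore fix $\beta$, independently of $\eta$, so small that $w_r(z)/P_z$ increases in $z$ for every $r\le T+m$ and
$$\Pr\bigl[k_{-i}=(T+z,\dots,T+z)\mid E_z\bigr]\ge1-\delta\qquad\forall z.\tag{A1}$$
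The values then increase in every coordinate, and the environment is symmetric.

For any mechanism, put $y_{is}(z)=\mathbb E[a_i(s,k_{-i})\mid E_z]$. By (2),
$$\widetilde U_i(s;r)=w_r\cdot y_{is}-X_{is}\qquad\forall r,s\le T+m.\tag{A2}$$

*Revenue under UIC.* Let $(y_r,t_r)$ be a menu attaining $Q^u$. A bidder who reports a low type $r$ pays $t_r$. He wins with probability $y_r(z)$ if $k_{-i}\in E_z$, and he does not win if some rival reports a low type. A bidder who reports a high type never wins and receives $C+\max_r|t_r|$.

Only a sole low bidder can win, so (1) holds. By (A2), the low types satisfy UIC and IR. The high types do so because of the size of their subsidy. Hence
$$R^u\ge n(1-\eta)Q^u-n\eta\bigl(C+\max_r|t_r|\bigr).\tag{A3}$$

*Revenue under IC.* Take an IC and IR mechanism, a low type $r$ and a good $c$. Adding the two incentive constraints between $r$ and $T+c$ gives
$$(w_{T+c}-w_r)\cdot(y_{i,T+c}-y_{ir})\ge0.$$
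Coordinate $c$ of $w_{T+c}-w_r$ is at least $B^c$. Every other coordinate lies in $[0,\bar w+B^{c-1}]$. Therefore
$$y_{ir}(c)\le y_{i,T+c}(c)+\frac{m(\bar w+B^{c-1})}{B^c}\le y_{i,T+c}(c)+\delta.$$
By (A1), $y_{i,T+c}(c)\le a_i(T+c,\dots,T+c)+\delta$. Applying (1) at the profile $(T+c,\dots,T+c)$ now gives
$$\sum_iy_{ir}(c)\le1+2n\delta\qquad\forall r\le T,\ \forall c.$$
The IC and IR inequalities are preserved by addition and by positive scaling. Thus the pairs
$$\frac1{1+2n\delta}\Bigl(\sum_iy_{ir},\ \sum_iX_{ir}\Bigr),\qquad r=1,\dots,T,$$
form an IC and IR menu for the original ordered problem, and they earn at most $Q$ there. By IR, each high type pays at most $C$. Consequently,
$$R\le(1+2n\delta)Q+n\eta C.\tag{A4}$$
The constant $C$ does not depend on $\eta$. Choosing first $\delta$ and then $\eta$ small in (A3) and (A4) proves the lemma. *Q.E.D.*

## Appendix B

**Lemma 2.** (Common value embedding) *Consider an ordered problem with strictly positive values. For every $n\ge2$, integer $L\ge1$ and $\varepsilon>0$, there is a symmetric common value environment with $T+mL$ types per bidder such that*
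$$R^u\ge nQ^u-\varepsilon\qquad\text{and}\qquad R\le nQ+\frac{2n(n-1)V}L+\varepsilon.$$

Proof: Put $H=mL$. Fix $\beta\in(0,1)$ with
$$\beta\le\frac1L\qquad\text{and}\qquad\beta\le\frac{\min_{r,z}w_r(z)}{\max_{r,z}w_r(z)}.$$
Let $\pi_1,\dots,\pi_H$ be probabilities proportional to $\beta,\dots,\beta^H$. For $\eta\in(0,1)$, give the low type $r$ probability $(1-\eta)f_r$ and the high type $T+c$ probability $\eta\pi_c$. Put $\alpha_c=1/(H\eta\pi_c)$.

When all rivals of bidder $i$ are high, write $k_h=T+c_h$ for $h\ne i$. Let $z(k_{-i})\in\{1,\dots,m\}$ be congruent to $\sum_{h\ne i}c_h$ modulo $m$, and call it the label of $k_{-i}$. The common value is
$$v(k)=\begin{cases}0&\text{if at least two bidders are low},\\ m\,w_{k_i}(z(k_{-i}))\prod_{h\ne i}\alpha_{c_h}&\text{if }i\text{ is the only low bidder},\\ 2\max_iv(T,k_{-i})&\text{if all bidders are high}.\end{cases}\tag{A5}$$
In the last line, $(T,k_{-i})$ is the profile $k$ with bidder $i$'s type replaced by $T$.

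The function $v$ is symmetric. To check that it is increasing, raise one coordinate by one step. There is nothing to check if the initial profile has two or more low bidders. Suppose it has exactly one. Raising his type does not lower $v$, by the order of the $w_r$ and the last line of (A5). Raising a high type multiplies the product by $1/\beta$ and the factor $w_{k_i}(z)$ by at least $\beta$. Finally, on profiles with no low bidder, $v$ is a maximum of increasing functions.

There is a constant $C$, independent of $\eta$, such that $v\le C\eta^{-(n-1)}$. So the profiles at which all rivals are high contribute at most $C$ to the expected value of any type.

Each label belongs to exactly $H^{n-1}/m$ profiles of high rivals. Let $y_{is}(z)$ be the unweighted average of $a_i(s,k_{-i})$ over the profiles with label $z$. At such a profile, a low type $r$ has $p_{-i}(k_{-i})v(r,k_{-i})=m\,w_r(z)/H^{n-1}$. Hence
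$$\widetilde U_i(s;r)=w_r\cdot y_{is}-X_{is}\qquad\forall r\le T,\ \forall s.\tag{A6}$$

*Revenue under UIC.* Let $(y_r,t_r)$ be a menu attaining $Q^u$. A bidder who reports a low type $r$ pays $t_r$. He wins with probability $y_r(z(k_{-i}))$ if all rivals report high types, and he does not win otherwise. A bidder who reports a high type never wins and receives $C+\max_r|t_r|$.

This mechanism satisfies (1). The low types satisfy UIC and IR by (A6). A high type obtains at most $C+\max_r|t_r|$ from a low report, so the high types do as well. Thus (A3) holds with the present constant $C$.

*Revenue under IC.* Take an IC and IR mechanism and fix a bidder $i$. By (A6), his low types contribute at most $Q$ to revenue. To bound the contribution of his high types, let $D$ be the set of rival profiles with exactly one low entry, and put
$$A_c=\frac1{\alpha_c}\sum_{k_{-i}\in D}p_{-i}(k_{-i})\,v(T+c,k_{-i})\,a_i(T+c,k_{-i})\ge0.$$
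Consider a profile in $D$ whose low entry is $r$. Its term in $A_c$ is at most $f_r\,m\,w_r(z)/H^{n-2}$, where $z$ is the label faced by the low bidder. As $c$ runs through $m$ consecutive integers, $z$ runs through all goods. There are $n-1$ choices of the low rival and $H^{n-2}$ choices of the other rivals' types. Therefore
$$\sum_{c=c_0+1}^{c_0+m}A_c\le(n-1)mV,\qquad0\le c_0\le H-m.\tag{A7}$$
The definitions of $A_c$ and $C$ also give
$$X_{i,T+c}\le\alpha_cA_c+C-U_{i,T+c}.\tag{A8}$$

Now let $c>m$. On $D$, the value of type $T+c$ is exactly $\alpha_c/\alpha_{c-m}$ times the value of type $T+c-m$, because the label is the same. At every other rival profile, the value of type $T+c$ is at least that of type $T+c-m$. The downward constraint between these types, IR, and $\alpha_{c-m}\le\beta\alpha_c$ imply
$$U_{i,T+c}\ge U_{i,T+c-m}+(\alpha_c-\alpha_{c-m})A_{c-m}\ge(1-\beta)\alpha_cA_{c-m}.\tag{A9}$$
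Multiply (A8) by $\eta\pi_c=1/(H\alpha_c)$ and sum over $c$, using IR for $c\le m$ and (A9) for $c>m$. This gives
$$\begin{aligned}\sum_{c=1}^H\eta\pi_cX_{i,T+c}&\le\frac1H\Bigl(\sum_{c>H-m}A_c+\beta\sum_{c\le H-m}A_c\Bigr)+\eta C\\&\le\frac{2(n-1)V}L+\eta C,\end{aligned}\tag{A10}$$
where the last step uses (A7) and $\beta L\le1$.

Summing over the bidders, we get $R\le nQ+2n(n-1)V/L+n\eta C$. Taking $\eta$ small completes the proof. *Q.E.D.*

If symmetry is not required, the subsidies can be dropped. Give bidder 1 only the low types, with probabilities $f_r$. Give every other bidder only the high types, with probabilities $\pi_c$. Define $v$ by the middle line of (A5) with $\eta=1$. The seller can then offer bidder 1 any UIC menu and make no transfers to the others, while the argument for (A10) gives $R\le Q+2(n-1)V/L$. The menu in Proposition 3 has positive prices, so the bound in Theorem 2 is achieved in this environment with nonnegative payments.

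## Appendix C

The next lemma is the known one-buyer case of downward sufficiency; see Moore (1984), Krähmer and Strausz (2025) and Yoon (2026). We include the short upper envelope argument because distinct types may have equal values here.

**Lemma 3.** (One good) *In an ordered problem with $m=1$, we have $Q^u=Q$.*

Proof: Take a UIC and IR menu, and put $(y_0,t_0)=(0,0)$. Define
$$\bar y_r=\max_{0\le s\le r}y_s,\qquad\bar t_r=\sum_{s=1}^rw_s(\bar y_s-\bar y_{s-1}).$$
The menu $(\bar y_r,\bar t_r)$ is IC and IR. Indeed, it results from posting the price $w_s$ with probability $\bar y_s-\bar y_{s-1}$ and letting type $r$ accept exactly when $s\le r$, which is optimal for him.

We show by induction that $t_r\le\bar t_r$. This holds for $r=0$. For $r\ge1$, choose $s<r$ with $y_s=\bar y_{r-1}$. By UIC, or by IR if $s=0$,
$$t_r\le t_s+w_r(y_r-y_s)\le\bar t_{r-1}+w_r(\bar y_r-\bar y_{r-1})=\bar t_r.$$
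*Q.E.D.*

**Lemma 4.** (Ex post constraints) *For every $n\ge2$ and $\varepsilon>0$, there is a symmetric common value environment with $R^u_{\rm ex}\ge n-\varepsilon$ and $R_{\rm ex}\le1+\varepsilon$.*

Proof: Use the environment (A5) with $T=m=1$ and $w_1=1$, so that $V=1$.

Consider the following mechanism. If exactly one report is low, that bidder wins and pays $v(k)$. If all reports are high, nobody wins and each bidder $i$ receives $v(k)-v(1,k_{-i})$. There are no other allocations or transfers.

A bidder with a low rival obtains zero from every report. Suppose all his rivals are high. His truthful payoff is then $v(k)-v(1,k_{-i})\ge0$. The low report gives the same payoff, and a smaller high report gives no more. The mechanism is therefore ex post UIC and IR. The low type of each bidder contributes $1-\eta$ to revenue, and the expected subsidies total at most $n\eta^nC\eta^{-(n-1)}$. Hence
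$$R^u_{\rm ex}\ge n(1-\eta)-n\eta C.$$

Now take an ex post IC and IR mechanism. At a profile $k$ with no low bidder, $v(k)>v(1,k_{-i})$ for every $i$. Adding the two ex post constraints between types $1$ and $k_i$ gives $a_i(1,k_{-i})\le a_i(k)$. By (1),
$$\sum_ia_i(1,k_{-i})\le1.$$
Averaging uniformly over these profiles yields $\sum_iy_{i1}\le1$.

The mechanism is also IC and IR in the sense of Section 2. By (A6), $X_{i1}\le y_{i1}$, so the low types together contribute at most $1$ to revenue. The high types of each bidder satisfy (A10). Therefore
$$R_{\rm ex}\le1+\frac{2n(n-1)}L+n\eta C.$$
Choose $L$ large and then $\eta$ small. *Q.E.D.*
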